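# A Simple FPTAS for Single-Item Stochastic Lot-Sizing with Monotone Oracle Costs and a Common Lead Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halman, Orlin, and Simchi-Levi (2012) gave a fully polynomial time approximation scheme (FPTAS) for single-item stochastic lot-sizing with data given by oracles. They require either free disposal, or linear holding, backlogging, and disposal costs subject to two further conditions. We give a short, self-contained proof that needs none of these hypotheses. For independent bounded integer demands, exact oracles, and zero lead time, it suffices that every cost function is nondecreasing and vanishes at zero. The reason is that the value function is the sum of two nonnegative monotone functions, which can be rounded separately.

The proof extends to any positive lead time, provided that disposals share the lead time of orders or are forbidden. Some such proviso is necessary: with immediate disposal and an order lead time that is part of the input, there is no FPTAS unless P = NP.

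*Subject classifications:* inventory: stochastic lot-sizing; dynamic programming; approximation schemes.

## 1. Introduction

A facility facing random demand must weigh the cost of ordering against the costs of having too much or too little stock. Setup charges, discounts, and capacities make its value function nonconvex. Costly excess stock makes it nonmonotone. The usual approximation schemes for stochastic dynamic programs need either convexity or monotonicity. This paper works with a weaker property that lot-sizing has automatically.

### 1.1. Single-Item Stochastic Lot-Sizing Problem (SLS)

There are $T$ periods and an initial inventory $I_1\in\mathbb Z$. In period $t$ the facility orders $x_t\in\mathbb Z^+$ units, observes the demand $D_t$, and then disposes of $y_t\in\mathbb Z^+$ units. With zero lead time,

$$I_{t+1}=I_t+x_t-D_t-y_t. \tag{1}$$

The demands are independent, take values in $\{0,\dots,M\}$ with $M\ge1$, and have cumulative distribution functions (CDFs) $F_t$. Write $i^+=\max(i,0)$ and $i^-=\max(-i,0)$. The goal is to find

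$$z^*=\min\ E\sum_{t=1}^T\big[c_t(x_t)+d_t(y_t)+h_t(I_{t+1}^+)+b_t(I_{t+1}^-)\big],$$

where the minimum is over policies that use only the demands already observed. The procurement, disposal, holding, and backlogging costs $c_t,d_t,h_t,b_t$ are nondecreasing on $\mathbb Z^+$ and vanish at zero. Disposal may be unrestricted, limited to the stock on hand, or forbidden.

Costs and CDFs are given by exact oracles with rational values. Let $N=|I_1|+TM$, and let $Q\ge2$ bound the numerators and denominators of the oracle values at arguments up to $3N$. The input size is $T+\log N+\log Q$.

Given $0<\epsilon\le1$, an FPTAS returns a number $\tilde z\le(1+\epsilon)z^*$ and a policy of expected cost at most $\tilde z$. The number, and each decision of the policy, must be computed in time polynomial in the input size and $1/\epsilon$.

### 1.2. Our Results

We refer to Halman, Orlin, and Simchi-Levi (2012) as HOS. Their main result (their Theorem 8, extended to CDF oracles in their §7.1) is an FPTAS for SLS under three assumptions:

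- Holding, backlogging, and disposal costs are linear.
- Every policy costs at least a constant times the cost of disposing of the expected demand.
- It never pays to move a disposal one period earlier by backlogging.

Their Theorem 7 assumes free disposal instead. Both theorems are proved for the dynamics (1). **Our Theorem 2 gives an FPTAS for (1) with none of these assumptions**, and so contains both.

For a lead time $L>0$, HOS (§7.2) approximate the single-variable dynamic program whose state is the inventory position. Theorem 3 does the same, again for all nondecreasing costs. That program is exact when disposals are delayed like orders, or are forbidden.

Equation (3) of HOS, however, delays orders and makes disposals immediate. We do not prove their lead-time claim under this literal reading. Theorem 1 shows that, so read, it is false unless P = NP.

Finally, Theorem 4 gives a short proof of their newsvendor guarantee, which concerns orders whose profit-to-cost ratio is bounded away from zero. We do not treat the inexact oracles mentioned in their §7.3.

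### 1.3. Relevance to Existing Literature

Halman et al. (2009) gave an FPTAS for SLS with convex costs, and Halman et al. (2014) built a framework for monotone or convex dynamic programs. Halman (2020) extended it to CDF oracles. Halman and Nannicini (2019) allowed vector actions in the convex case, and Alon and Halman (2021) simplified the monotone case. None of these applies directly to a value function that is neither monotone nor convex.

For setup costs, Levi et al. (2007) and Levi and Shi (2013) obtained 3-approximations, and Shi et al. (2014) obtained a 4-approximation with capacities. These algorithms allow correlated demands, which ours does not. We know of no earlier FPTAS for fixed plus linear procurement costs without disposal, a special case of Theorem 2.

### 1.4. Technique Used

We store the value function as $u+v$, where $u\ge0$ is nondecreasing and $v\ge0$ is nonincreasing. Optimizing an order changes only $v$, and optimizing a disposal changes only $u$.

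The other ingredients are known. Rounding a monotone function by bisection is the $K$-approximation idea of Halman et al. (2009). Averaging a step function through a CDF, and convolving lead-time demands one at a time, both appear in HOS. The decomposition is related to the cost accounting of Levi et al. (2007): without disposal or rounding, $u(j)-u(i)$ is their marginal holding cost of raising the inventory from $i$ to $j$.

### 1.5. Our Contribution

HOS recast SLS as a stochastic network flow problem and use vertex potentials to make the value function monotone. They verify the conditions of the monotone framework and invoke its main theorem. They then subtract the constant that the potentials introduced. Their three assumptions make the potentials work and control the error in this subtraction.

We replace the network, the potentials, and the subtraction by one identity, Equation (4). What remains is simple enough to prove directly, so no framework is needed. The only outside fact used for Theorem 2 is Bellman's recursion.

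### 1.6. Organization of the Paper

Section 2 proves the hardness result and is independent of the rest. **The whole proof of the main theorem is in §§3–4.** Section 5 treats lead times and the newsvendor problem, and §6 concludes.

## 2. A Hardness Result

**Theorem 1.** *Replace* (1) *by $I_{t+1}=I_t+x_{t-L}-D_t-y_t$, where $L$ is part of the input and $x_t=0$ for $t\le0$. Unless* P = NP*, this problem has no FPTAS. This holds even with free disposal, positive linear holding and backlogging costs, and explicitly listed demand distributions.*

Such instances satisfy Assumptions 1–4 of HOS.

**Proof.** Given a graph with $e\ge1$ edges, it is NP-hard to compute the least number $\gamma$ of edges left uncut by a bipartition of the vertices (Garey et al. 1976).

List the edges twice in the same order, writing each as its two endpoints. This gives a sequence of vertices $w_0,\dots,w_n$ with $n=4e-1$. Let $\Pi=\{(k,l):k<l,\ w_k=w_l\}$, so that $|\Pi|\le n^2$. For $\xi\in\{-1,0,1\}^n$ put $\sigma_0=0$, $\sigma_t=\xi_1+\dots+\xi_t$, and

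$$\Phi(\xi)=n\sum_{(k,l)\in\Pi}|\sigma_l-\sigma_k|+\#\{t\text{ odd}:\xi_t=0\}.$$

We claim that $\min\Phi=2\gamma$. An optimal bipartition $\chi$, with values in $\{0,1\}$, attains $2\gamma$ with $\xi_t=\chi(w_t)-\chi(w_{t-1})$. Conversely, if the sum over $\Pi$ is nonzero, then $\Phi\ge n\ge2\gamma$. Otherwise $\sigma_t$ depends only on $w_t$, and its parity is a bipartition with $\Phi/2$ uncut edges.

Now set $I_1=0$, $L=n$, $T=3n+1$, $p=n^{-11}$, and $\beta=2n/p$. Disposal is free, backlogging costs $\beta$ per unit, and holding costs $n\beta$ per unit. For each $(k,l)\in\Pi$, the demand $D_{n+k+1}$ equals $(l-k)n$ with probability $p$. All remaining probability, in every period, is on zero. Orders placed after period $n$ are free, so no cost need be paid after period $2n$.

The orders $x_1,\dots,x_n$ are fixed before any randomness is revealed. If exactly the leftover stock is always discarded, the backlog after period $n+t$ is

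$$B_t=(B_{t-1}+D_{n+t}-x_t)^+,\qquad B_0=0.$$

By induction, any other disposal rule lowers this backlog by at most the total stock held in earlier periods. At holding rate $n\beta$ that never pays. Hence

$$z^*=\min_x\sum_{t=1}^n\big[c_t(x_t)+\beta\,EB_t\big].$$

Suppose that $x_t=n+\xi_t$ for all $t\le n$, and that the only positive demand is the one associated with $(k,l)$. Then $B_t=0$ for $t\le k$, and $B_t=((l-t)n-\sigma_t+\sigma_k)^+$ for $t>k$. Since $|\sigma_t-\sigma_k|\le n$,

$$\sum_{t=1}^nB_t=\sum_{k<t<l}\big[(l-t)n-(\sigma_t-\sigma_k)\big]-\tfrac12(\sigma_l-\sigma_k)+\tfrac12|\sigma_l-\sigma_k|.$$

Multiplying by $\beta p=2n$ and summing over $\Pi$ gives

$$a-\sum_{t=1}^n\lambda_t\xi_t+n\sum_{(k,l)\in\Pi}|\sigma_l-\sigma_k|. \tag{2}$$

Here $a$ and the $\lambda_t$ are explicit nonnegative integers, independent of $\xi$ and bounded by a polynomial in $n$. Every $t$ satisfies $k<t\le k+2e$ for some pair $(k,k+2e)\in\Pi$, so $\lambda_t\ge n$.

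Each single-demand event has probability between $p(1-|\Pi|p)$ and $p$. Two or more demands are positive with probability at most $(|\Pi|p)^2$, and always $\sum_tB_t\le n^4$. Thus (2) differs from $\beta E\sum_tB_t$ by at most $\beta n^4(|\Pi|p)^2\le2/n^2<1/4$.

Let $C=a+\sum_t\lambda_t$. For $t\le n$ define the nondecreasing costs

$$c_t(x)=\begin{cases}0&x\le n-1,\\ \lambda_t+(t\bmod2)&x=n,\\ 2\lambda_t&x=n+1,\\ 2C+n&x\ge n+2.\end{cases}$$

For $x_t=n+\xi_t$, these costs and (2) add up to $C+\Phi(\xi)$. An order below $n-1$ saves nothing, and an order above $n+1$ costs more than $C+2\gamma+1/4$. Therefore $|z^*-C-2\gamma|<1/4$. An FPTAS with $\epsilon=1/(4(C+n+1))$ would determine $\gamma$ in polynomial time. ∎

## 3. Splits and Their Rounding

From now on the domain of every function is a finite interval of integers.

**Definition 1.** A *split* of $f$ is a pair $(u,v)$ of nonnegative functions such that $f=u+v$, $u$ is nondecreasing, and $v$ is nonincreasing.

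A period of SLS consists of four operations on a function $f$ with domain $S$. Omitting the time index, they are

$$\begin{aligned}(Hf)(i)&=h(i^+)+b(i^-)+f(i),&\qquad(Af)(i)&=Ef(i-D),\\ (Xf)(i)&=\min_{j\ge i}\{c(j-i)+f(j)\},&(Yf)(i)&=\min_{j\le i}\{d(i-j)+f(j)\}.\end{aligned}\tag{3}$$

The targets $j$ lie in $S$, and $Af$ is defined at those $i$ with $[i-M,i]\subseteq S$. If disposal is limited to the stock on hand, a target $j<i$ must also be nonnegative. If disposal is forbidden, no target $j<i$ is permitted. The target $j=i$ is always permitted.

### 3.1. The Four Operations Preserve Splits

**Proposition 1.** *If $(u,v)$ is a split of $f$, then*

1. *$\big(u(i)+h(i^+),\ v(i)+b(i^-)\big)$ is a split of $Hf$;*
2. *$(Au,\ Av)$ is a split of $Af$;*
3. *$(u,\ Xf-u)$ is a split of $Xf$;*
4. *$(Yf-v,\ v)$ is a split of $Yf$.*

**Proof.** Sums, shifts, and averages preserve nonnegativity and the direction of monotonicity. This gives parts 1 and 2.

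For part 3, let $v'=Xf-u$. Then

$$v'(i)=\min_{j\ge i}\big\{c(j-i)+[u(j)-u(i)]+v(j)\big\}. \tag{4}$$

All three terms are nonnegative, and taking $j=i$ shows that $v'\le v$. Let $j$ attain the minimum at $i$. If $j>i$, then $j$ is also a target from $i+1$, and replacing $i$ by $i+1$ increases no term. If $j=i$, then $v'(i)=v(i)\ge v(i+1)\ge v'(i+1)$. Either way $v'(i+1)\le v'(i)$.

Part 4 is the mirror image. The function $u'=Yf-v$ satisfies

$$u'(i)=\min_{j\le i}\big\{d(i-j)+[v(j)-v(i)]+u(j)\big\}, \tag{5}$$

so $0\le u'\le u$. A minimizer $j<i$ is also permitted from $i-1$, with no larger terms. If the minimizer is $j=i$, then $u'(i)=u(i)\ge u(i-1)\ge u'(i-1)$. ∎

### 3.2. Rounding

Fix a rational $K$ with $1<K\le2$. For $\varphi\ge0$, let $\hat\varphi$ be obtained by rounding each positive value up to the nearest integer power of $K$. Thus $\varphi\le\hat\varphi\le K\varphi$. We store $\hat\varphi$ as the list of its *steps*, the maximal intervals on which it is constant, with their values.

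**Lemma 1.** *Let $\varphi\ge0$ be monotone on $S$, with all positive values between $1/R$ and $R$. Then $\hat\varphi$ is monotone in the same direction and has at most $m=O(1+\log_KR)$ steps. They can be found with $O(m\log(|S|+1))$ evaluations of $\varphi$.*

**Proof.** Rounding preserves order, so each of the $O(1+\log_KR)$ possible values occupies at most one step. Proceed from left to right, finding the end of each step by bisection. ∎

Call a split *rounded* if its positive values are powers of $K$.

**Lemma 2.** *Let $(u,v)$ be a rounded split with $O(m)$ steps and positive values between $1/R$ and $R$, where $R\ge1$. Each component in Proposition 1 can be evaluated exactly at any point, together with a minimizer in parts 3 and 4, using $O(m)$ arithmetic operations and oracle calls. After rounding, its positive values lie between $1/R'$ and $R'$, where $R'=2Q^2R/(K-1)$.*

**Proof.** Part 1 is evaluated directly. In part 2, a step $[\alpha,\alpha']$ contributes its value times $F(i-\alpha)-F(i-\alpha'-1)$. In parts 3 and 4, there are $O(m)$ intervals on which $u$ and $v$ are both constant. Within each, the permitted target nearest to $i$ is best, because $c$ and $d$ are nondecreasing.

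Every component is at most $R+Q\le Q^2R$, and rounding at most doubles it. By the formulas above, every value is also a sum of nonnegative terms. A positive term is one of the following:

- a cost value, which is at least $1/Q$;
- a value of $u$ or $v$, possibly multiplied by a difference of CDF values, which is at least $1/(Q^2R)$;
- a difference of two values of $u$, or of $v$, which is at least $(K-1)/R$.

Each of these is at least $1/R'$. ∎

## 4. Single-Item Stochastic Lot-Sizing with Disposal

**Theorem 2.** *SLS with zero lead time, as defined in §1.1, admits an FPTAS. The four cost functions may be arbitrary nondecreasing oracles vanishing at zero, and the independent bounded demands may be given by CDF oracles.*

**Proof.** *The recursion.* Call $I_1$ plus all orders so far, minus all disposals so far, the *net supply*. The inventory is the net supply minus the cumulative demand, and the cumulative demand lies in $[0,N]$.

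Given any policy, simulate it and keep the actual net supply at the point of $[-N,N]$ nearest to the simulated one. No order or disposal grows, and each inventory level is replaced by one between itself and zero. The new policy is therefore feasible and costs no more.

We may thus confine the inventory to $S_t=[-N-(t-1)M,\,N]$ before the demand of period $t$, and to $S_{t+1}$ after it. Bellman's recursion, started from the zero function on $S_{T+1}$, gives

$$z^*=(X_1A_1Y_1H_1\cdots X_TA_TY_TH_T\,0)(I_1). \tag{6}$$

Number these $n=4T$ operators from right to left as $\Gamma_1,\dots,\Gamma_n$. Put $z_0=0$ and $z_k=\Gamma_kz_{k-1}$.

*The algorithm.* Let $K=1+1/\lceil2n/\epsilon\rceil$, so that $K^n\le e^{\epsilon/2}\le1+\epsilon$.

> Set $u_0=v_0=0$, and write $f_k=u_k+v_k$.
>
> For $k=1,\dots,n$, take the split of $\Gamma_kf_{k-1}$ given by Proposition 1, and round both components to obtain $(u_k,v_k)$.
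>
> Return $\tilde z=f_n(I_1)$. At each order or disposal stage $k$, the policy moves to a target attaining the minimum in $\Gamma_kf_{k-1}$.

*Accuracy.* By construction,

$$\Gamma_kf_{k-1}\le f_k\le K\,\Gamma_kf_{k-1}. \tag{7}$$

Each operator in (3) preserves pointwise order. Since costs are nonnegative, it also satisfies $\Gamma(\lambda f)\le\lambda\Gamma f$ for $\lambda\ge1$. The right side of (7) then gives $f_k\le K^kz_k$ by induction, so $\tilde z\le(1+\epsilon)z^*$.

If the policy's expected cost over the last $k-1$ stages is at most $f_{k-1}$, then over the last $k$ stages it is at most $\Gamma_kf_{k-1}\le f_k$. Its total expected cost is therefore at most $\tilde z$.

*Running time.* By Lemma 2, we may take $R=(2Q^2/(K-1))^n$ throughout. By Lemma 1, every stored function has at most

$$m=O\!\left(\frac{T^2}{\epsilon}\log\frac{QT}{\epsilon}\right)$$

steps. The two lemmas give $O(Tm^2\log(N+1))$ arithmetic operations and oracle calls in total, and $O(m)$ for each decision of the policy. Every value computed is a signed sum of $O(m)$ terms. Each term is an oracle value, a power $K^j$ with $|j|=O(m)$, or a product of the two. All numbers therefore have polynomial bit length. ∎

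## 5. Extensions

### 5.1. Positive Lead Times

Let $1\le L\le T$, put $x_t=y_t=0$ for $t\le0$, and replace (1) by

$$I_{t+1}=I_t+x_{t-L}-D_t-y_{t-L}. \tag{8}$$

The *inventory position* is $P_t=I_1+\sum_{s<t}(x_s-D_s-y_s)$. A stock limit on disposal, if present, now refers to the position. With disposal forbidden, (8) is the classical lead-time model.

**Theorem 3.** *SLS with dynamics* (8)*, and costs and demands as in Theorem 2, admits an FPTAS, even when $L$ is part of the input.*

**Proof.** We use the standard reduction to inventory positions (see Zipkin 2000). The position obeys (1), and

$$I_{t+L+1}=P_{t+1}-D_{t+1}-\dots-D_{t+L}.$$

These $L$ demands are independent of $P_{t+1}$. The expected holding and backlogging cost of period $t+L$ is therefore $Eg_t(P_{t+1})$, where

$$g_t=A_{t+1}\cdots A_{t+L}H_{t+L}\,0\qquad(t\le T-L).$$

Set $g_t=0$ for later $t$. Each period $s\le L$ contributes the constant $(A_1\cdots A_sH_s0)(I_1)$.

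The truncation of the net supply in §4 applies unchanged. Hence $z^*$ equals the sum of these constants plus the right side of (6), with each $H_t$ replaced by addition of $g_t$.

Choose $K$ as in §4, but with $n=4T+L+1$. Each $g_t$ and each constant arises from at most $L+1$ operators of type (3). The loop of §4 approximates each from above within a factor $K^{L+1}$, and supplies a rounded split for each approximate $g_t$. Using these approximations multiplies the cost of every policy by a factor between $1$ and $K^{L+1}$.

Now run the algorithm of §4, adding the precomputed split componentwise in place of $H_t$. A sum of splits is a split. Addition at most doubles the largest value and creates no smaller positive value. The bound on $m$ therefore still holds, and the overall factor is at most $K^n\le1+\epsilon$. ∎

### 5.2. The Nonlinear Newsvendor Problem

A vendor holding $x\ge0$ units orders $y\in[0,M]$ more and faces an integer demand $D\in[0,M]$ given by a CDF oracle. The revenue $r$, salvage value $s$, and cost $c$ are nonnegative, nondecreasing, integer-valued oracles. Let $U\ge2$ bound their values at the relevant arguments. The expected income is the nondecreasing function

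$$\rho(y)=E\big[r(\min(D,x+y))+s((x+y-D)^+)\big].$$

The profit is $z(y)=\rho(y)-c(y)$. We say that $y$ has profit-to-cost ratio at least $\nu$ if $\rho(y)\ge(1+\nu)c(y)$.

**Theorem 4.** *Let $\epsilon,\delta,\nu>0$ be rational, and put $\theta=\nu/(1+\nu)$, $\eta=\theta\min(\epsilon,\delta,1)/4$, and $m=\eta^{-1}\log U$. Suppose that some quantity has ratio at least $\nu(1+\delta)$, and let $q^*$ be a most profitable one. With $O(m^2+m\log(x+M+1))$ operations and oracle calls, one can find a quantity $q'$ of ratio at least $\nu$ and a number $\tilde z$ with*

$$z(q')\ge\tilde z\ge z(q^*)/(1+\epsilon).$$

**Proof.** Let $K=1+\eta$, and round $r$, $s$, and $c$ by Lemma 1. Define $\tilde\rho$ as $\rho$ with $\hat r/K$ and $\hat s/K$ in place of $r$ and $s$. Then $\rho/K\le\tilde\rho\le\rho$. The demands that put an argument into a given step form an interval, so evaluating $\tilde\rho$ takes $O(m)$ CDF calls.

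Among the right endpoints of the steps of $\hat c$, keep those with $\tilde\rho\ge(1+\nu)c$. Let $q'$ maximize $\tilde\rho-c$ over them, and let $\tilde z$ be the maximum. Since $\tilde\rho\le\rho$, it suffices to exhibit one kept endpoint of value at least $z(q^*)/(1+\epsilon)$.

Let $q$ be the right endpoint of the step containing $q^*$. Then $c(q)\le Kc(q^*)$ and $\tilde\rho(q)\ge\rho(q^*)/K$. This endpoint is kept, because

$$K^2\le1+\theta\delta=\frac{1+\nu(1+\delta)}{1+\nu}.$$

Finally, $c(q^*)\le\rho(q^*)\le z(q^*)/\theta$, so

$$\tilde\rho(q)-c(q)\ge z(q^*)-2\eta\rho(q^*)\ge\big(1-\tfrac12\min(\epsilon,1)\big)z(q^*)\ge\frac{z(q^*)}{1+\epsilon}.\qquad∎$$

**Remark.** Theorem 4 of HOS also states that $\tilde z\le z(q^*)$. This follows whenever $q^*$ is an unconstrained optimum. Otherwise $q'$ may earn more than $q^*$, since it meets a weaker ratio requirement.

## 6. Conclusion and Future Research

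When orders and disposals share a lead time, the lot-sizing recursion preserves sums of two nonnegative monotone functions. Together with geometric rounding, this yields an FPTAS for independent bounded demands and arbitrary nondecreasing costs.

We have not tried to optimize the running time. Also, the reduction in Theorem 1 uses a lead time that grows with the instance. It does not decide whether immediate disposal admits an FPTAS for each fixed positive order lead time.
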